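# Sample Complexity for the Gromov–Wasserstein Distance under a Lower Ricci Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the plug-in estimator of the $2$-Gromov–Wasserstein distance when one of the two spaces is only assumed to have Ricci curvature bounded below. Let $\mu$ have a bounded density on a compact $\mathrm{RCD}(K,N)$ space, and let $\nu$ be any probability measure on any compact metric space. We show that
$$
\mathbb E\,\big|D_2^2(\widehat\mu_n,\widehat\nu_n)-D_2^2(\mu,\nu)\big|\lesssim n^{-2/(N\vee4)}(\log n)^{7/2},
$$
with a constant depending only on $K$, $N$, the diameters and the density bound. This is the Euclidean exponent, and it cannot be improved when $N$ is an integer. Earlier proofs of this rate need concave dual potentials in coordinate charts. We use a Harnack inequality for lower envelopes of solutions of the heat equation instead. The method covers $D_p^p$ for all $p\ge1$. We also show that dimension and a half-space representation of the metric do not suffice: a bi-Lipschitz perturbation of the flat $d$-torus can admit such a representation and have error at least of order $n^{-(1+\eta)/d}$, for arbitrarily small $\eta>0$.

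## 1. Introduction

Let $(\mathcal X,d_X)$ and $(\mathcal Y,d_Y)$ be compact metric spaces carrying probability measures $\mu$ and $\nu$. For $p\ge1$, Mémoli's Gromov–Wasserstein (GW) distance [18] is given by
$$
D_p^p(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\iint\big|d_X(x,x')-d_Y(y,y')\big|^p\,d\gamma(x,y)\,d\gamma(x',y'),
$$
where $\Pi(\mu,\nu)$ is the set of couplings. Only intrinsic distances appear in this formula, which makes it suitable for comparing surfaces, networks and data manifolds. Such spaces are usually known through samples, and the distance is then estimated by its value at the empirical measures $\widehat\mu_n$ and $\widehat\nu_n$.

On spaces of covering dimension $d>2$, comparison with the $1$-Wasserstein distance gives an error of order $n^{-1/d}$. For classical optimal transport (OT) with a smooth Euclidean cost, the exponent doubles in high dimension [6, 17], and only the smaller of the two dimensions matters [9]. Zhang et al. [21] established both phenomena for the GW distance built from squared Euclidean distances; see [12, 19] for extensions. Leung, Okada and Wong [14] treated $D_2$ itself and obtained the rate $n^{-2/(d\vee4)}$, up to a logarithm at $d=4$, where $d$ is the smaller ambient dimension. Their subsequent paper [15] allows every exponent $p$, with one space a compact subset of a Riemannian manifold and the other a space with polynomial covering numbers.

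These doubled exponents come from the entropy bound for concave functions on $\mathbb R^d$. On a manifold that bound is applied in charts, so the constant in [15] depends on the manifold through an atlas and regularity estimates in it. It does not control what happens as the manifold degenerates, and it does not apply to singular spaces.

This leads us to ask which geometric property is responsible for the doubled exponent. The proof in [14] suggests two candidates. The first is the half-space representation of the distance, a special case of a structure of measured walls [5], which gives a dual formula. The second is convexity of the functions $\|\cdot-z\|$. The induced costs in [14] are signed mixtures of these functions, all dominated by one positive measure, so a single correction makes all of them concave.

We show that the first property is not sufficient and the second is not necessary. It is enough to control the *Laplacians* of the distance functions on average, together with the heat kernel. A lower bound on Ricci curvature provides both.

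### 1.1. Main results and proof overview

We work with $\mathrm{RCD}(K,N)$ spaces, the standard synthetic class of spaces with Ricci curvature at least $K$ and dimension at most $N$ (Section 2.2). The class contains closed Riemannian manifolds with these bounds, Euclidean convex bodies when $K\le0$, and all measured Gromov–Hausdorff limits of its members. Such a limit may have no open subset that is a topological manifold [10]. Put
$$
s=p\wedge2,\qquad \psi(n)=n^{-s/(N\vee2s)}.
$$

**Theorem 1.1 (Main result).** *Let $p\ge1$, $K\in\mathbb R$, $1<N<\infty$ and $A\ge1$. Let $(\mathcal X,d_X,\mathfrak m)$ be a compact $\mathrm{RCD}(K,N)$ space of diameter at most $1$ with $\mathfrak m(\mathcal X)=1$, and let $\mu\le A\mathfrak m$ be a probability measure. There is a constant $C=C(p,K,N,A)$ such that the following hold for all $n\ge2$.*

*(a) Let $\Delta_n=\sup_{\mathcal Y,\nu}|D_p^p(\widehat\mu_n,\nu)-D_p^p(\mu,\nu)|$, the supremum being over all compact metric spaces $\mathcal Y$ of diameter at most $1$ and all $\nu\in\mathcal P(\mathcal Y)$. Then*
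$$
\mathbb E\,\Delta_n\le C\begin{cases}n^{-1/2},&N<2s,\\ n^{-s/N}(\log n)^{5/2},&N\ge2s.\end{cases}
$$

*(b) For every such $\mathcal Y$ and $\nu$,*
$$
\mathbb E\,\big|D_p^p(\widehat\mu_n,\widehat\nu_n)-D_p^p(\mu,\nu)\big|\le C\,\psi(n)(\log n)^{7/2}.
$$

*For $p=2$, $K\le0$ and integer $N$, the power of $n$ in (b) cannot be improved.*

Other diameters follow by scaling. The exponent agrees with that of [14, 15]. Already for smooth manifolds the bound is uniform in a new sense: it involves neither sectional curvature, nor injectivity radius, nor a lower bound on volume. Theorem 1.1 does not contain the results of [14, 15], since it requires a bounded density and loses logarithmic factors.

The second result shows that some second-order hypothesis is needed.

**Theorem 1.2 (Measured walls do not suffice).** *Let $d\ge3$ and $0<\eta<1/2$. There are metrics $d_X$ and $d_Y$ of diameter at most $1$ on the torus $\mathbb T^d$, both inducing the usual topology and both given by measured walls, with the following properties. The metric $d_X$ is $(1+\eta)$-bi-Lipschitz to a flat metric induced by a norm, and $d_Y$ has polynomial covering numbers. If $\mu$ and $\nu$ are the Haar measures, then for some $c>0$ and all large $n$,*
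$$
\mathbb E\,D_2^2(\widehat\mu_n,\widehat\nu_n)-D_2^2(\mu,\nu)\ge c\,n^{-(1+\eta)/d}.
$$

In particular, the conclusion of [15, Theorem 1.2] does not survive a bi-Lipschitz change of metric.

We now outline the proof of Theorem 1.1 for $p=2$, ignoring logarithms. Linearizing the GW objective reduces part (a) to an empirical process indexed by dual potentials $f=\inf_y u_y$, where $u_y=c(\cdot,y)-g(y)$. Let $P_t$ be the heat semigroup. Each $u_y$ is a mixture of functions of the distance to a point, with the same mixing law for all $y$. Hence there is one function $e_t$ with
$$
|P_tu_y-u_y|\le e_t\quad\text{for all }y,
$$
and Laplacian comparison gives $\int e_t\,d\mathfrak m\lesssim t$.

It follows easily that $f$ is within $O(t)$ of $P_tf$ in $L^1(\mathfrak m)$. This is not enough, because $f$ depends on the sample and could have a narrow spike at each sample point. Concavity excludes such spikes in $\mathbb R^d$. In its place we use
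$$
w_t=\inf_yP_t(u_y-f).
$$
This function differs from $f-P_tf$ by at most $e_t$. As an infimum of nonnegative solutions of the heat equation, it also satisfies a Harnack inequality, and so it has no spikes (Theorem 3.2). We may therefore replace $f$ by $P_tf$ on the sample. The smoothed process is estimated by a dyadic decomposition in time, with $t\approx n^{-2/N}$. Heat smoothing of empirical measures is borrowed from the random matching problem [1, 13].

For part (b) we follow the lower complexity principle of [9] and transfer a bound from the potentials on $\mathcal X$ to those on $\mathcal Y$. We have no suitable uniform-norm entropy bound, so we carry out the transfer in $L^2$, along optimal plans (Lemma 4.3).

### 1.2. Organization

Section 2 collects the results we quote. Section 3 studies distance functions and lower envelopes under the heat flow, and Section 4 linearizes the GW problem. Sections 5 and 6 prove the two theorems. The remaining proofs are in Appendices A–D.

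### 1.3. Notation

The measures $\widehat\mu_n$ and $\widehat\nu_n$ are built from independent i.i.d. sequences $X_i\sim\mu$ and $Y_i\sim\nu$. We write $\mathcal N(\delta,\mathcal F,\|\cdot\|)$ for covering numbers, $B(x,r)$ for open balls, $|\sigma|$ for the variation of a signed measure, and $a_+=a\vee0$. Outside Section 6 and Appendix D, the constants $c$, $C$ and those in $\lesssim$ depend only on $p,K,N,A$. Expectations of nonmeasurable suprema are outer expectations.

## 2. Preliminaries

### 2.1. Optimal transport

Let $c:\mathcal X\times\mathcal Y\to[0,1]$ be continuous, and let $T_c(\alpha,\beta)=\min_{\gamma\in\Pi(\alpha,\beta)}\int c\,d\gamma$. Kantorovich duality provides continuous functions $f,g$ with
$$
T_c(\alpha,\beta)=\int f\,d\alpha+\int g\,d\beta,\qquad f=\inf_y\{c(\cdot,y)-g(y)\},\qquad g=\inf_x\{c(x,\cdot)-f(x)\}.
$$
We normalize by $\max f=0$ and call $(f,g)$ an *optimal pair*. Then $-1\le f\le0\le g\le1$, and $f(x)+g(y)=c(x,y)$ on the support of every optimal plan.

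### 2.2. Ricci curvature and the heat flow

For the definition of $\mathrm{RCD}(K,N)$ spaces we refer to [7, 8]. As usual, $\mathfrak m$ has full support. Since decreasing $K$ weakens the hypothesis, we assume $K<0$.

If $\mathcal X$ is a point, Theorem 1.1 is the standard bound for a $V$-statistic. Otherwise set
$$
\mathsf d=d_X/\operatorname{diam}\mathcal X,\qquad \mathsf d_z=\mathsf d(\cdot,z).
$$
Then $(\mathcal X,\mathsf d,\mathfrak m)$ is an $\mathrm{RCD}(K,N)$ space of diameter exactly $1$. Balls and the heat flow always refer to $\mathsf d$.

The heat semigroup $P_t$ is Markov and has a continuous symmetric kernel $h_t$ with respect to $\mathfrak m$. For a signed measure $\sigma$ we write $P_t\sigma(x)=\int h_t(x,z)\,d\sigma(z)$. We use three published facts.

**(R1) Bishop–Gromov inequality** [20]. The ratio $\mathfrak m(B(x,r))/V(r)$ is nonincreasing in $r$, where $V(r)=\int_0^r\sinh^{N-1}\big(u\sqrt{-K/(N-1)}\big)\,du$.

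**(R2) Gaussian bounds** ([11], and [16] for manifolds). For $0<t\le2$,
$$
\frac{c}{\mathfrak m(B(z,\sqrt t))}\,e^{-\mathsf d(x,z)^2/(3t)}\le h_t(x,z)\le\frac{C}{\mathfrak m(B(z,\sqrt t))}\,e^{-\mathsf d(x,z)^2/(5t)}.
$$

**(R3) Laplacian comparison.** For $0<t\le2$ and all $x,z$,
$$
P_t(\mathsf d_z^2)(x)\le\mathsf d(x,z)^2+Ct.
$$
This is the integrated form of $\Delta\mathsf d_z^2\le C$ [8]. It is also the space-time $W_2$ contraction estimate of [7], applied to $\delta_x$ at time $t$ and $\delta_z$ at time $0$.

**Lemma 2.1.** *Let $0<r,t\le1$.*

*(i) We have $\mathfrak m(B(z,r))\le Cr$ and $h_t\le Ct^{-N/2}$.*

*(ii) If $v\ge0$ and $\mathsf d(x,x')\le\sqrt t$, then $P_tv(x)\le CP_{2t}v(x')$.*

Part (ii) is the parabolic Harnack inequality. Both parts are derived in Appendix A.1.

### 2.3. Empirical processes

We use three standard inequalities, with absolute constants (see [4]).

*Bernstein.* If $Z_i$ are i.i.d. and $\mathbb E|Z_1|^k\le\frac{k!}2vb^{k-2}$ for all integers $k\ge2$, then the $L^r$ norm of $\frac1n\sum_i(Z_i-\mathbb EZ_i)$ is at most $C(\sqrt{rv/n}+rb/n)$ for $r\ge2$.

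For the other two, let $T\subset[-1,1]^n$ carry the norm $\|v\|_n^2=\frac1n\sum_iv_i^2$. Let $\xi_i$ be independent standard Gaussians and $\varepsilon_i$ independent random signs.

*Sudakov.* For $\delta>0$,
$$
\delta\sqrt{\log\mathcal N(\delta,T,\|\cdot\|_n)}\le C\sqrt n\;\mathbb E\sup_{v\in T}\Big|\frac1n\sum_i\xi_iv_i\Big|.
$$

*Dudley.* For $n\ge2$,
$$
\mathbb E\sup_{v\in T}\Big|\frac1n\sum_i\varepsilon_iv_i\Big|\le\frac Cn+\frac C{\sqrt n}\int_{1/n}^1\sqrt{1+\log\mathcal N(\delta,T,\|\cdot\|_n)}\,d\delta.
$$

## 3. Distance functions and lower envelopes under the heat flow

The heat flow can move a Lipschitz function by an amount of order $\sqrt t$. On average, it moves a distance function much less.

**Lemma 3.1.** *For $z\in\mathcal X$ and $0<t\le2$,*
$$
\int|P_t\mathsf d_z-\mathsf d_z|\,d\mathfrak m\le Ct\log(4/t).
$$

See Appendix A.2. For a positive measure $\rho$ on $\mathcal X$ of mass at most $2$, define
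$$
e_t^\rho(x)=p\int|P_t\mathsf d_z(x)-\mathsf d_z(x)|\,d\rho(z)+C_0t^{s/2},
$$
where $C_0=C_0(p,K,N)$ is fixed in the proof of Proposition 4.2. Lemma 3.1 gives
$$
\int e_t^\rho\,d\mathfrak m\lesssim\omega(t):=t^{s/2}\log(4/t),\qquad0<t\le2.\tag{3.1}
$$

Call a continuous function $u$ *$\rho$-controlled* if $|P_tu-u|\le e_t^\rho$ everywhere, for all $0<t\le2$. Let $\mathcal F_\rho$ be the class of continuous $f:\mathcal X\to[-1,0]$ that are pointwise infima of families of $\rho$-controlled functions. This class increases with $\rho$, and its definition involves no second space. The next estimate is the main tool of the paper.

**Theorem 3.2 (Harnack estimate for lower envelopes).** *For $f\in\mathcal F_\rho$ and $0<t\le1$, there is a Borel function $w\ge0$ such that $\int w\,d\mathfrak m\lesssim\omega(t)$ and*
$$
|f-P_tf|\le e_t^\rho+C\,P_tw\qquad\text{at every point of }\mathcal X.
$$
*In particular, $\|f-P_tf\|_{L^1(\mathfrak m)}\lesssim\omega(t)$.*

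*Proof.* Write $f=\inf_{u\in\mathcal U}u$, with each $u$ being $\rho$-controlled. For $0<\tau\le2$ put
$$
w_\tau=\inf_{u\in\mathcal U}P_\tau(u-f)=\inf_{u\in\mathcal U}P_\tau u-P_\tau f.
$$
This function is nonnegative and upper semicontinuous. Since $|\inf_uP_\tau u-\inf_uu|\le e_\tau^\rho$,
$$
|f-P_\tau f-w_\tau|\le e_\tau^\rho.\tag{3.2}
$$
The heat flow preserves integrals, so (3.2) gives $\int w_\tau\,d\mathfrak m\le\int e_\tau^\rho\,d\mathfrak m\lesssim\omega(\tau)$.

Apply Lemma 2.1(ii) to each $u-f\ge0$ and take the infimum over $u$. This yields
$$
w_t(x)\le Cw_{2t}(x')\qquad\text{for all }x'\in B(x,\sqrt t).
$$
On this ball $h_t(x,x')\ge c/\mathfrak m(B(x,\sqrt t))$ by (R2). Averaging over $x'$ therefore gives $w_t\le CP_tw_{2t}$. Now use (3.2) with $\tau=t$, and take $w=w_{2t}$. ∎

The function $w$ depends on $f$, but it is smoothed before being evaluated. The unsmoothed term $e_t^\rho$ is the same for the whole class. This gives a bound that is uniform in $f$.

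**Corollary 3.3.** *Let $\sigma$ be a finite signed measure, let $J\ge0$ be an integer, and put $t=2^{-J}$. Then*
$$
\sup_{f\in\mathcal F_\rho}\Big|\int f\,d\sigma\Big|\lesssim\int e_t^\rho\,d|\sigma|+\omega(t)\big\|P_t|\sigma|\big\|_\infty+\sum_{j=0}^J\omega(2^{-j})\,\|P_{2^{-j}}\sigma\|_\infty.
$$

The proof is in Appendix A.3.

## 4. Linearization

For $\pi\in\mathcal P(\mathcal X\times\mathcal Y)$, define the induced cost
$$
c_\pi(x,y)=\int|d_X(x,x')-d_Y(y,y')|^p\,d\pi(x',y')\in[0,1].
$$
The following is a variant of the local duality in [15, Proposition 2.1]. We need to know the marginals of $\pi$, and a fixed point argument supplies them.

**Proposition 4.1.** *Let $\alpha,\alpha'\in\mathcal P(\mathcal X)$ and $\beta,\beta'\in\mathcal P(\mathcal Y)$. There is $\pi\in\Pi\big(\frac{\alpha+\alpha'}2,\frac{\beta+\beta'}2\big)$ such that every optimal pair $(f,g)$ for $T_{c_\pi}(\alpha,\beta)$ satisfies*
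$$
D_p^p(\alpha,\beta)-D_p^p(\alpha',\beta')\le2\int f\,d(\alpha-\alpha')+2\int g\,d(\beta-\beta').
$$

### 4.1. Structure of the potentials

**Proposition 4.2.** *If the first marginal of $\pi$ is at most $\rho$, then $c_\pi(\cdot,y)$ is $\rho$-controlled for every $y$. Consequently, the first component of any optimal pair for the cost $c_\pi$ belongs to $\mathcal F_\rho$.*

The potentials on $\mathcal Y$ are controlled by those on $\mathcal X$ in the following sense.

**Lemma 4.3.** *Let $(f,g)$ and $(f',g')$ be optimal pairs for $T_c(\alpha,\beta)$ and $T_{c'}(\alpha,\beta)$, and let $S=\operatorname{supp}\alpha\times\operatorname{supp}\beta$. Then*
$$
\|g-g'\|_{L^2(\beta)}\le\sqrt2\,\big(\|f-f'\|_{L^2(\alpha)}+\|c-c'\|_{\infty,S}\big).
$$

These three statements are proved in Appendix B.

### 4.2. Further remarks

**Remark 4.4 (Relation to marginal recentering).** The idea that one function of $x$ should dominate the irregularity of all the sections $c(\cdot,y)$ comes from [14, Section 5.1]. There it is a correction that restores concavity. Here it is the majorant $e_t^\rho$, which need only be small in $L^1(\mathfrak m)$.

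**Remark 4.5 (The Wasserstein case).** Proposition 4.2 uses the averaging over $x'$ that is built into the GW objective. The cost $d_X(x,y)^2$ has no such averaging, and our argument gives no common majorant for its sections. We do not know whether the plug-in estimator of $W_2^2(\mu,\nu)$, with $\mu\ne\nu$, satisfies the analogue of Theorem 1.1. Nor do we know whether the density bound in Theorem 1.1 can be dropped.

## 5. Proof of Theorem 1.1

### 5.1. Proof of the upper bounds

Let $r(n)$ be the rate in part (a), and put $\mathcal F_n=\mathcal F_{\widehat\mu_n+\mu}$.

#### Step 1: Empirical processes on $\mathcal X$

Let $J$ be the largest integer with $(J+1)2^{JN/2}\le n$, and put $t=2^{-J}$. Let $\xi_i$ be standard Gaussians, independent of each other and of the sample. We treat two signed measures at once:
$$
\sigma=\widehat\mu_n-\mu\qquad\text{and}\qquad\sigma=\frac1n\sum_{i=1}^n\xi_i\delta_{X_i}.
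$$

**Lemma 5.1.** *For either choice of $\sigma$ and $0\le j\le J$,*
$$
\mathbb E\|P_{2^{-j}}\sigma\|_\infty\lesssim\sqrt{\frac{(j+1)2^{jN/2}}n},\qquad
\mathbb E\big\|P_t|\sigma|\big\|_\infty\lesssim1,\qquad
\mathbb E\int e_t^{\widehat\mu_n+\mu}\,d|\sigma|\lesssim\omega(t)+\frac1n.
$$

The proof is in Appendix C. Corollary 3.3 is deterministic, so it applies to the random class $\mathcal F_n$. Since $\omega(2^{-j})$ is of order $(j+1)2^{-js/2}$, we obtain
$$
\mathbb E\sup_{f\in\mathcal F_n}\Big|\int f\,d\sigma\Big|\lesssim\omega(t)+\frac1n+\frac1{\sqrt n}\sum_{j=0}^J(j+1)^{3/2}\,2^{j(N-2s)/4}.
$$
Maximality of $J$ gives $(J+1)2^{JN/2}\gtrsim n$, so the term $j=J$ absorbs $\omega(t)$. The term $j=0$ absorbs $1/n$.

If $N<2s$, the sum is bounded. Otherwise, since $2^{JN/2}\le n$, it is at most $(J+1)^{5/2}n^{1/2-s/N}$. In both cases,
$$
\mathbb E\sup_{f\in\mathcal F_n}\Big|\int f\,d\sigma\Big|\lesssim r(n).\tag{5.1}
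$$

#### Step 2: Proof of (a)

Apply Proposition 4.1 with $\beta=\beta'=\nu$, taking $(\alpha,\alpha')$ to be $(\widehat\mu_n,\mu)$ and then $(\mu,\widehat\mu_n)$. By Proposition 4.2 the resulting potentials $f$ lie in $\mathcal F_n$, whatever $\mathcal Y$ and $\nu$ are. Thus
$$
\Delta_n\le2\sup_{f\in\mathcal F_n}\Big|\int f\,d(\widehat\mu_n-\mu)\Big|,
$$
and (a) follows from (5.1).

#### Step 3: Sampling the second space

Write $\Phi(\beta)=D_p^p(\mu,\beta)$. We bound the positive and negative parts of $\Phi(\widehat\nu_n)-\Phi(\nu)$ separately.

*Step 3.1: The positive part.* Let $\gamma$ be optimal for $D_p(\mu,\nu)$. The law of $\Phi(\widehat\nu_n)$ depends only on that of the $Y_i$, so in this substep we may draw the pairs $(X_i,Y_i)$ i.i.d. from $\gamma$. Their empirical measure couples $\widehat\mu_n$ and $\widehat\nu_n$. Hence
$$
\Phi(\widehat\nu_n)\le\Delta_n+\frac1{n^2}\sum_{i,j}|d_X(X_i,X_j)-d_Y(Y_i,Y_j)|^p.
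$$
The last term is a $V$-statistic with a bounded kernel and population value $\Phi(\nu)$. Therefore
$$
\mathbb E\big(\Phi(\widehat\nu_n)-\Phi(\nu)\big)_+\lesssim r(n)+n^{-1/2}.\tag{5.2}
$$

*Step 3.2: Halving a sample.* Return to independent samples, and condition on $X_1,\dots,X_n$ and $Y_1,\dots,Y_{2n}$. Put $\alpha=\widehat\mu_n$, $\beta=\widehat\nu_{2n}$ and $S=\operatorname{supp}\alpha\times\operatorname{supp}\beta$.

Given random signs $\varepsilon_1,\dots,\varepsilon_n$, keep $Y_i$ if $\varepsilon_i=1$ and keep $Y_{n+i}$ otherwise. Let $\beta_\varepsilon$ be the empirical measure of the kept points. Unconditionally, $(\beta_\varepsilon,\beta)$ has the law of $(\widehat\nu_n,\widehat\nu_{2n})$.

Let $\Theta$ be the set of probability measures on $S$ with first marginal $\alpha$. For each $\pi\in\Theta$, fix an optimal pair $(f_\pi,g_\pi)$ for $T_{c_\pi}(\alpha,\beta)$. These choices do not involve the signs, and $f_\pi\in\mathcal F_n$. Proposition 4.1 gives
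$$
D_p^p(\alpha,\beta)-D_p^p(\alpha,\beta_\varepsilon)\le\sup_{v\in T}\Big|\frac1n\sum_i\varepsilon_iv_i\Big|,\tag{5.3}
$$
where $T\subset[-1,1]^n$ consists of the vectors $v^\pi=\big(g_\pi(Y_i)-g_\pi(Y_{n+i})\big)_{i\le n}$ with $\pi\in\Theta$.

*Step 3.3: Entropy of $T$.* Let $\Gamma=\mathbb E_\xi\sup_{f\in\mathcal F_n}|\frac1n\sum_i\xi_if(X_i)|$. By (5.1), $\mathbb E\,\Gamma\lesssim r(n)$. Sudakov's inequality gives
$$
\log\mathcal N\big(\delta,\mathcal F_n,L^2(\alpha)\big)\lesssim n\Gamma^2\delta^{-2}.
$$

For the costs we use Maurey's sampling argument. Let $0<\delta\le1$ and $k=\lceil\delta^{-2}\log(4n^2)\rceil$, and let $\widehat\pi_k$ be the empirical measure of $k$ draws from $\pi$. Since $|S|\le2n^2$, Hoeffding's inequality shows that $\|c_\pi-c_{\widehat\pi_k}\|_{\infty,S}\le\delta$ with positive probability. There are at most $(2n^2)^k$ possible measures $\widehat\pi_k$, so
$$
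\log\mathcal N\big(\delta,\{c_\pi\}_{\pi\in\Theta},\|\cdot\|_{\infty,S}\big)\lesssim\delta^{-2}(\log n)^2.
$$

We have $\|v^\pi-v^{\pi'}\|_n\le2\|g_\pi-g_{\pi'}\|_{L^2(\beta)}$. Partitioning $\Theta$ according to both covers and applying Lemma 4.3, we find
$$
\sqrt{\log\mathcal N(\delta,T,\|\cdot\|_n)}\lesssim\frac{\sqrt n\,\Gamma+\log n}\delta.
$$
By Dudley's inequality, the conditional mean of the right side of (5.3) is at most $C(\Gamma+n^{-1/2}\log n)\log n$. Replacing $\alpha$ by $\mu$ on the left side costs at most $2\Delta_n$. Hence
$$
\mathbb E\big(\Phi(\widehat\nu_{2n})-\Phi(\widehat\nu_n)\big)_+\lesssim\psi(n)(\log n)^{7/2}.\tag{5.4}
$$

*Step 3.4: The negative part.* Gluing couplings gives $|D_p(\mu,\widehat\nu_m)-D_p(\mu,\nu)|\le2W_p(\widehat\nu_m,\nu)$. This tends to $0$ almost surely, because $\mathcal Y$ is compact. We may therefore telescope along the sample sizes $2^jn$, and (5.4) yields
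$$
\mathbb E\big(\Phi(\nu)-\Phi(\widehat\nu_n)\big)_+\lesssim\sum_{j\ge0}\psi(2^jn)\big(\log(2^jn)\big)^{7/2}\lesssim\psi(n)(\log n)^{7/2}.\tag{5.5}
$$

#### Step 4: Conclusion

We have
$$
|D_p^p(\widehat\mu_n,\widehat\nu_n)-D_p^p(\mu,\nu)|\le\Delta_n+|\Phi(\widehat\nu_n)-\Phi(\nu)|.
$$
Part (b) follows from (a), (5.2) and (5.5).

### 5.2. Proof of sharpness

Let $p=2$. For an integer $N>4$, a Euclidean ball in $\mathbb R^N$ with its uniform measure is an $\mathrm{RCD}(0,N)$ space. When $\mu$ and $\nu$ both equal this measure, the expected error is at least $cn^{-2/N}$ for large $n$ by [14, Section 5.2].

For $N\le4$, take $\mu$ uniform on $[0,1]$ and let $\mathcal Y$ be a point. The estimator is then twice the sample variance, whose error has order $n^{-1/2}$ by the central limit theorem. ∎

## 6. Proof of Theorem 1.2

We build two metrics that weight the same sequence of scales differently. A nearly optimal coupling must align them at every scale, and $n$ points cannot do so below the scale $n^{-1/d}$. Constants in this section may depend on $d$ and $\eta$.

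Write $|u|$ for the distance from $u\in\mathbb T=\mathbb R/\mathbb Z$ to $0$. For $\mathbb T$-valued random variables $U,V$, let $(U',V')$ be an independent copy of the pair, and put
$$
I(U,V)=\mathbb E\,|U-U'|\,|V-V'|-\tfrac1{16},\qquad q(U,V)=\min_O\mathbb E|V-O(U)|^2,
$$
where $O$ ranges over the isometries $u\mapsto\pm u+b$. Both quantities are symmetric in $U$ and $V$. By the triangle inequality,
$$
|I(U,V)-I(\widetilde U,V)|\le\mathbb E|U-\widetilde U|.\tag{6.1}
$$

**Lemma 6.1.** *Let $U,V,W$ each be uniform on $\mathbb T$, with any joint law.*

*(i) $I(U,U)=\frac1{48}$, and $I(U,V)\le\frac1{48}-\pi^{-2}q(U,V)$.*

*(ii) $I(U,W)\le2I(V,W)+8q(U,V)$.*

*(iii) If $(U+\frac12,V)$ has the same law as $(U,V)$, then $I(U,V)=0$.*

The proof is in Appendix D.

#### Step 1: The two metrics

Let $\delta=\eta/400$, and choose an even integer $R$ with $R^{-\eta/2}\le\delta^{2d}$. Index the coordinates of $\mathbb T^d$ by $0\le i<d$. For $k=jd+i$ with $j\ge0$, put
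$$
\tau_kx=R^jx_i\in\mathbb T,\qquad a_k=\delta^kR^{-j},\qquad b_k=\delta^k,
$$
and define
$$
d_X(x,x')=\sum_{k\ge0}a_k|\tau_kx-\tau_kx'|,\qquad d_Y(y,y')=\sum_{k\ge0}b_k|\tau_ky-\tau_ky'|.
$$

Both metrics have diameter at most $1$. With $d_0(x,x')=\sum_i\delta^i|x_i-x_i'|$, we have $d_0\le d_X\le d_0/(1-\delta^d)$. Also $d_0\le d_Y\le Cd_0^\vartheta$ for some $\vartheta>0$, so $d_Y$ induces the usual topology and has polynomial covering numbers. By (D.1), both metrics are given by measured walls, namely the preimages of half-circles under the maps $\tau_k$.

Under Haar measure each $\tau_kX$ is uniform, and $I(\tau_kX,\tau_lX)=0$ for $k<l$. Indeed, if $k=jd+i$, then translating $x_i$ by $1/(2R^j)$ adds $\frac12$ to $\tau_kx$ and fixes $\tau_lx$. So Lemma 6.1(iii) applies.

For $(X,Y)\sim\gamma$, put $H(\gamma)=\sum_{k,l}a_kb_l\,I(\tau_kX,\tau_lY)$. The diagonal coupling of $\mu$ and $\nu$ has value $H_0=\frac1{48}\sum_ka_kb_k$. Expand the square in $D_2^2$. The two terms that depend only on the marginals have bias $O(1/n)$, and so
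$$
\mathbb E\,D_2^2(\widehat\mu_n,\widehat\nu_n)-D_2^2(\mu,\nu)\ge2\,\mathbb E\Big[H_0-\max_{\gamma\in\Pi(\widehat\mu_n,\widehat\nu_n)}H(\gamma)\Big]-\frac Cn.\tag{6.2}
$$

#### Step 2: The cost of misalignment

Condition on the samples, and let $(X,Y)\sim\gamma\in\Pi(\widehat\mu_n,\widehat\nu_n)$. Let $\epsilon_k$ be the sum of the $W_1$ distances from the laws of $\tau_kX$ and $\tau_kY$ to the uniform law. Put $\zeta_{kk}=0$ and
$$
\zeta_{kl}=|I(\tau_kX,\tau_lX)|+|I(\tau_kY,\tau_lY)|\qquad(k\ne l).
$$
These quantities depend on the samples but not on $\gamma$. The bounds for one-dimensional empirical measures and for bounded $V$-statistics give $\mathbb E\epsilon_k+\mathbb E\zeta_{kl}\le Cn^{-1/2}$, uniformly in $k,l$.

On an extension of the probability space of $(X,Y)$, choose uniform variables $U_k,V_k$ with
$$
\mathbb E|U_k-\tau_kX|+\mathbb E|V_k-\tau_kY|=\epsilon_k,
$$
and set $q_k=q(U_k,V_k)$. For $k<l$, Lemma 6.1(ii) and (6.1) give
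$$
\max\{I(U_k,V_l),\,I(U_l,V_k)\}\le8q_k+2(\zeta_{kl}+\epsilon_k+\epsilon_l).
$$
Moreover, $\sum_{l>k}(a_kb_l+a_lb_k)\le\frac{2\delta}{1-\delta}a_kb_k$ and $\frac{16\delta}{1-\delta}\le\frac1{2\pi^2}$. Using Lemma 6.1(i) for the terms $k=l$, and (6.1) once more, we obtain
$$
H_0-H(\gamma)\ge\frac1{2\pi^2}\sum_ka_kb_kq_k-Z,\qquad Z=\sum_{k,l}a_kb_l(3\epsilon_k+3\epsilon_l+2\zeta_{kl}).\tag{6.3}
$$
Here $Z$ does not depend on $\gamma$, and $\mathbb EZ\le Cn^{-1/2}$.

#### Step 3: Some scale is misaligned

Let $M$ be the least integer with $R^{Md}\ge4n$. Call an isometry $u\mapsto\pm u+b$ *rounded* if $b$ is a multiple of $1/(8R)$. For a tuple $O=(O_k)_{k<Md}$ of rounded isometries, define
$$
G_O=\bigcup_{m=1}^n\Big\{y:\ |\tau_ky-O_k(\tau_kX_m)|\le\tfrac1{4R}\ \text{ for all }k<Md\Big\}.
$$
If $y,y'$ belong to the same set of this union, then $|R^j(y_i-y_i')|\le1/(2R)$ for all $i$ and all $j<M$. Induction on $j$ gives $|y_i-y_i'|\le1/(2R^{j+1})$. Hence $\nu(G_O)\le nR^{-Md}\le\frac14$.

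The number of tuples is $(16R)^{Md}$, which is polynomial in $n$. Conditionally on the $X_m$, Hoeffding's inequality bounds the probability that $\widehat\nu_n(G_O)>\frac12$ by $e^{-n/8}$. So for large $n$, with probability at least $\frac12$,
$$
\widehat\nu_n(G_O)\le\tfrac12\ \text{ for all }O,\qquad\text{and}\qquad\sum_{k<Md}\epsilon_k\le\tfrac1{32R}.
$$

Work on this event and fix any coupling $\gamma$. Let $O_k^*$ attain $q_k$, and let $O_k$ be a nearest rounded isometry with the same orientation. Whenever $Y\notin G_O$, some $k<Md$ satisfies $|\tau_kY-O_k^*(\tau_kX)|\ge1/(8R)$. Therefore
$$
\frac1{16R}\le\sum_{k<Md}\mathbb E\,|\tau_kY-O_k^*(\tau_kX)|\le\sum_{k<Md}\big(\sqrt{q_k}+\epsilon_k\big).
$$
By the Cauchy–Schwarz inequality, $\sum_{k<Md}q_k\ge(32R)^{-2}(Md)^{-1}\ge c/\log n$.

#### Step 4: Conclusion

For $k<Md$ we have
$$
a_kb_k\ge(\delta^{2d}/R)^M\ge R^{-(1+\eta/2)M}\ge cn^{-(1+\eta/2)/d}.
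$$
Off the event of Step 3, the sum in (6.3) is still nonnegative. Thus the left side of (6.2) is at least
$$
c\,n^{-(1+\eta/2)/d}(\log n)^{-1}-Cn^{-1/2}.
$$
Since $(1+\eta)/d<\frac12$, this proves the theorem. ∎

## Appendix A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 2.1

(i) For the first bound we may assume $r\le\frac14$. Since the diameter is $1$, there is $z'$ with $D=\mathsf d(z,z')\in[\frac12,1]$. Then $B(z,r)\subset B(z',D+r)\setminus B(z',D-r)$, and (R1) gives
$$
\mathfrak m(B(z,r))\le1-\frac{V(D-r)}{V(D+r)}\le Cr.
$$
Also $\mathfrak m(B(z,\sqrt t))\ge V(\sqrt t)/V(2)\ge ct^{N/2}$ by (R1). The second bound now follows from (R2).

(ii) We have $\mathsf d(x',z)^2\le\frac65\mathsf d(x,z)^2+6t$, so
$$
e^{-\mathsf d(x,z)^2/(5t)}\le e\cdot e^{-\mathsf d(x',z)^2/(6t)}.
$$
By (R1), $\mathfrak m(B(z,\sqrt{2t}))\le C\,\mathfrak m(B(z,\sqrt t))$. Thus (R2) gives $h_t(x,z)\le Ch_{2t}(x',z)$ for every $z$. Integrate against $v\,d\mathfrak m$. ∎

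### A.2. Proof of Lemma 3.1

Jensen's inequality and (R3) give
$$
P_t\mathsf d_z-\mathsf d_z\le\sqrt{\mathsf d_z^2+Ct}-\mathsf d_z\lesssim\frac t{\mathsf d_z\vee\sqrt t}.
$$
Split $\mathcal X$ into $B(z,\sqrt t)$ and $O(\log(4/t))$ dyadic annuli around $z$. By Lemma 2.1(i), the right side has integral $O(t)$ over each piece. Finally, $P_t\mathsf d_z-\mathsf d_z$ has mean zero, so its $L^1$ norm is twice the integral of its positive part. ∎

### A.3. Proof of Corollary 3.3

By the semigroup property,
$$
f=(f-P_tf)+\sum_{j=1}^JP_{2^{-j}}\big(f-P_{2^{-j}}f\big)+P_1f.
$$
Symmetry of the heat kernel gives $|\int P_\tau v\,d\sigma|\le\|v\|_{L^1(\mathfrak m)}\|P_\tau\sigma\|_\infty$. This handles the sum, by the $L^1$ bound in Theorem 3.2. It also handles $P_1f$, since $|f|\le1$. For the first term, the pointwise bound in Theorem 3.2 gives
$$
\int|f-P_tf|\,d|\sigma|\le\int e_t^\rho\,d|\sigma|+C\|w\|_{L^1(\mathfrak m)}\big\|P_t|\sigma|\big\|_\infty.\qquad∎
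$$

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 4.1

Write $Q(\gamma)=\int c_\gamma\,d\gamma$ for the GW objective, and let $\gamma'$ minimize it on $\Pi(\alpha',\beta')$. To each $\gamma\in\Pi(\alpha,\beta)$, associate the set of optimal plans in $\Pi(\alpha,\beta)$ for the cost $c_{(\gamma+\gamma')/2}$.

The set $\Pi(\alpha,\beta)$ is convex and weakly compact, and this correspondence has nonempty convex values. Its graph is closed, because $(\pi,\gamma)\mapsto\int c_\pi\,d\gamma$ is weakly continuous. The Kakutani–Fan–Glicksberg theorem therefore gives a fixed point $\gamma$.

Put $\pi=(\gamma+\gamma')/2$. By symmetry of the integrand,
$$
D_p^p(\alpha,\beta)-D_p^p(\alpha',\beta')\le Q(\gamma)-Q(\gamma')=2\int c_\pi\,d(\gamma-\gamma').
$$
Since $\gamma$ is optimal for $c_\pi$, we have $\int c_\pi\,d\gamma=\int f\,d\alpha+\int g\,d\beta$. Since $f(x)+g(y)\le c_\pi(x,y)$ everywhere, we have $\int c_\pi\,d\gamma'\ge\int f\,d\alpha'+\int g\,d\beta'$. ∎

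### B.2. Proof of Proposition 4.2

For $\ell\in[0,1]$, let $\varphi_\ell(u)=|u\operatorname{diam}\mathcal X-\ell|^p$ on $[0,1]$. Then $|\varphi_\ell'|\le p$ and
$$
|\varphi_\ell(u')-\varphi_\ell(u)-\varphi_\ell'(u)(u'-u)|\le C_p|u'-u|^s,
$$
where for $p=1$ the symbol $\varphi_\ell'$ denotes any subgradient. Take $u=\mathsf d_z(x)$ and $u'=\mathsf d_z(x')$, and integrate against $h_t(x,x')\,d\mathfrak m(x')$. This gives
$$
\big|P_t(\varphi_\ell\circ\mathsf d_z)(x)-\varphi_\ell(\mathsf d_z(x))\big|\le p\,|P_t\mathsf d_z(x)-\mathsf d_z(x)|+C_p\,P_t(\mathsf d_x^s)(x).
$$
By Jensen's inequality and (R3), the last term is at most $C_0t^{s/2}$ for a constant $C_0(p,K,N)$. This is the constant in the definition of $e_t^\rho$.

Now $c_\pi(\cdot,y)=\int\varphi_{d_Y(y,y')}\circ\mathsf d_z\;d\pi(z,y')$. Integrating the inequality against $\pi$ shows that this function is $\rho$-controlled. Subtracting a constant preserves that property, so $f=\inf_y\{c_\pi(\cdot,y)-g(y)\}$ belongs to $\mathcal F_\rho$. ∎

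### B.3. Proof of Lemma 4.3

Let $\gamma$ be an optimal plan for $c$. On its support, $g(y)=c(x,y)-f(x)$ and $g'(y)\le c'(x,y)-f'(x)$. Hence
$$
(g'(y)-g(y))_+\le|f(x)-f'(x)|+\|c-c'\|_{\infty,S}.
$$
Taking norms in $L^2(\gamma)$ gives
$$
\|(g'-g)_+\|_{L^2(\beta)}\le\|f-f'\|_{L^2(\alpha)}+\|c-c'\|_{\infty,S}.
$$
An optimal plan for $c'$ gives the same bound for $(g-g')_+$. Add the squares of the two bounds. ∎

Lemma 4.3 and Step 3 of Section 5.1 use no geometry of $\mathcal Y$. The analogous problem with a finite label set in place of $\mathcal X$, and no marginal constraint, is that of sampling a dense constraint satisfaction problem. Bounds of order $n^{-1/2}$ for it are proved in [2, 3].

## Appendix C. Proof of Lemma 5.1

Let $\kappa_i$ stand for $1$, $\xi_i$ or $|\xi_i|$, and put $\sigma_\kappa=\frac1n\sum_i\kappa_i\delta_{X_i}-(\mathbb E\kappa_1)\mu$. Fix $\tau=2^{-j}$ with $j\le J$. By Lemma 2.1(i), $h_{\tau/2}\le b:=C2^{jN/2}$. For $r\ge2$, Jensen's inequality gives
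$$
\|P_\tau\sigma_\kappa\|_\infty^r\le\big\|P_{\tau/2}\big(|P_{\tau/2}\sigma_\kappa|^r\big)\big\|_\infty\le b\int|P_{\tau/2}\sigma_\kappa|^r\,d\mathfrak m.
$$

For fixed $x$, the quantity $P_{\tau/2}\sigma_\kappa(x)$ is the centered average of the variables $Z_i=\kappa_ih_{\tau/2}(x,X_i)$. Since $\mu\le A\mathfrak m$, they satisfy $\mathbb E|Z_i|^k\le\frac{k!}2Ab^{k-1}$ for $k\ge2$. Bernstein's inequality and Fubini's theorem yield
$$
\mathbb E\|P_\tau\sigma_\kappa\|_\infty\lesssim b^{1/r}\Big(\sqrt{rb/n}+rb/n\Big).
$$
Take $r=j+2$. Then $b^{1/r}\lesssim1$, and $rb\lesssim n$ because $j\le J$. This proves the first assertion.

For the second assertion, note that $|\sigma|\le\sigma_\kappa+2\mu$, with $\kappa_i=1$ or $\kappa_i=|\xi_i|$ according to the choice of $\sigma$. Use the bound just proved at $j=J$, together with $P_t\mu\le A$.

For the third, write $e=e_t^{\widehat\mu_n+\mu}$. Then
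$$
\mathbb E\int e\,d|\sigma|\le\mathbb E\,e(X_1)+\mathbb E\int e\,d\mu.
$$
The second term is $O(\omega(t))$ by (3.1). In the first, the atom of $\widehat\mu_n$ coming from $X_1$ contributes at most $p/n$. The rest of $\widehat\mu_n+\mu$ is independent of $X_1$, so it contributes $O(\omega(t))$, again by (3.1). ∎

## Appendix D. Proof of Lemma 6.1

We use the circle analogue of the centered half-space features of [14]. Let $E_\theta=[\theta,\theta+\frac12)$ and $\chi_\theta=\mathbf 1_{E_\theta}-\frac12$. The set of $\theta$ for which $E_\theta$ separates $u$ from $u'$ has measure $2|u-u'|$. Therefore
$$
|u-u'|=\frac12\int_0^1\big(\chi_\theta(u)-\chi_\theta(u')\big)^2d\theta=\frac14-\int_0^1\chi_\theta(u)\chi_\theta(u')\,d\theta.\tag{D.1}
$$
For uniform $U$ and $V$, it follows that
$$
I(U,V)=\iint\big(\mathbb E\,\chi_\theta(U)\chi_{\theta'}(V)\big)^2\,d\theta\,d\theta'.\tag{D.2}
$$
Since $\chi_\theta(u+\frac12)=-\chi_\theta(u)$, part (iii) follows.

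*Proof of (i).* We have $\mathbb E|U-U'|^2=\frac1{12}$. Hence $I(U,U)=\frac1{48}$ and
$$
\mathbb E\big(|U-U'|-|V-V'|\big)^2=2\big(\tfrac1{48}-I(U,V)\big).
$$
We compare this with an orthogonal alignment, in the spirit of [21]. Let $\phi(u)=(\cos2\pi u,\sin2\pi u)$, and let $s_1,s_2$ be the singular values of $\mathbb E\,\phi(U)\phi(V)^\top$. By the Cauchy–Schwarz inequality, $s_1,s_2\le\frac12$. Since $\|\phi(u)-\phi(v)\|\ge4|u-v|$,
$$
16\,q(U,V)\le\min_{O\in\mathrm O(2)}\mathbb E\|\phi(V)-O\phi(U)\|^2=2(1-s_1-s_2)\le2(1-2s_1^2-2s_2^2).
$$
On the other hand,
$$
1-2s_1^2-2s_2^2=\mathbb E\big(\cos2\pi|U-U'|-\cos2\pi|V-V'|\big)^2\le8\pi^2\big(\tfrac1{48}-I(U,V)\big).
$$
The two displays give (i).

*Proof of (ii).* Applying an isometry to $V$ does not change $I(V,W)$, so we may assume $q(U,V)=\mathbb E|U-V|^2$. Let $\Omega_\theta$ be the event that $E_\theta$ separates $U$ from $V$, and put $m_\theta=\mathbb P(\Omega_\theta)$.

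On $\Omega_\theta$, the distance $|U-V|$ is at least the distance from $V$ to the endpoints of $E_\theta$. The latter is at most $r$ with probability at most $4r$. Hence
$$
\mathbb E\big[|U-V|\mathbf 1_{\Omega_\theta}\big]\ge\int_0^{m_\theta/4}(m_\theta-4r)\,dr=\frac{m_\theta^2}8.
$$
Integrating in $\theta$ gives $\int m_\theta^2\,d\theta\le16\,q(U,V)$.

Finally, $|\mathbb E(\chi_\theta(U)-\chi_\theta(V))\chi_{\theta'}(W)|\le m_\theta/2$. By (D.2) and the triangle inequality in $L^2(d\theta\,d\theta')$,
$$
\sqrt{I(U,W)}\le\sqrt{I(V,W)}+2\sqrt{q(U,V)}.
$$
Squaring gives (ii). ∎
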